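\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\def\E{{\mathbb E}}
\def\P{{\mathbb P}}
\def\Q{{\mathbb Q}}
\def\R{{\mathbb R}}
\def\d{{\rm d}}
\newcommand{\ep}{\varepsilon}
\newcommand{\vt}{\vartheta}
\newcommand{\one}{{\mathbf 1}}
\newcommand{\ce}{\operatorname{ce}}
\newcommand{\tP}{\widetilde{\P}}
\newcommand{\tE}{\widetilde{\E}}
\newcommand{\tW}{\widetilde{W}}

\title{Markowitz's efficient frontier at long horizons\\ under different borrowing and saving rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $S_T$ be the best Sharpe ratio of a zero-cost strategy with horizon $T$, which is the limiting slope of the efficient frontier. We study its growth when borrowing costs more than saving earns. In the one-stock Black--Scholes market whose stock return exceeds both rates, there is an explicit critical borrowing rate, strictly below the stock return. Above it, $S_T$ is bounded over all horizons. At it, $S_T$ has order $T^{1/4}$. Below it, $S_T$ grows at an explicit exponential rate, and for all but at most two borrowing rates we find its order up to constant factors.

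The exponent comes from a general identity. Let the agent be free to discard terminal surplus. Let the market have several stocks with nondegenerate volatility, and either constant coefficients with square-integrable L\'evy jumps, or continuous prices with bounded random coefficients whose long-run growth rates exist uniformly. Then
\[
\lim_{T\to\infty}\frac1T\log(1+S_T^2)=\sup_{q\geq0}\frac{2q}{2+q}\big(g(q)-\ell\big).
\]
Here $g(q)$ is the optimal certainty-equivalent growth rate for relative risk aversion $1+q$, and $\ell$ is the least growth rate of a debt in $L^2$. The ratio is bounded if the Kelly rate $g(0)$ is below $\ell$, and grows exponentially if it is above.

\bigskip
\noindent{\bf Keywords.} Mean-variance portfolio selection; different borrowing and saving rates; Sharpe ratio; risk-sensitive control; large deviations

\bigskip
\noindent{\bf 2020 Mathematics Subject Classification.} 91G10; 93E20; 60F10; 60J65.
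\end{abstract}

\section{Introduction}

The main output of Markowitz's theory \cite{Ma52} is the efficient frontier, which tells an investor how much expected wealth a given risk can buy. Zhou and Li \cite{ZL00} computed it in continuous time by linear-quadratic control. In a Black--Scholes market with one interest rate and market price of risk $\theta$, it is a line of slope $\sqrt{e^{\theta^2T}-1}$. Any positive risk premium therefore yields an arbitrarily large Sharpe ratio to a patient investor. \v{C}ern\'y and Kallsen \cite{CK07} developed the frictionless theory for semimartingales, and \v{C}ern\'y \cite{Ce20} treated an investor who may discard surplus.

Real investors borrow at a higher rate than they save. Brennan \cite{Br71} studied this gap in one period, where the frontier ends in a line whose slope is the Sharpe ratio at the borrowing rate. Fleming and Zariphopoulou \cite{FZ91} and Cvitani\'c and Karatzas \cite{CK92} solved continuous-time utility problems with a gap. Ji \cite{Ji10} characterized mean-variance optimizers for nonlinear wealth equations by forward-backward equations. Ji, Jin and Shi \cite{JJS} solved a nonlinear model in which Riccati equations remain available.

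Fu, Lari-Lavassani and Li \cite{FLL10} proposed a piecewise quadratic value function for Markowitz's problem with a gap. Guan, Shi and Xu \cite{GSX} showed that it is not the true one. They solved the fully nonlinear Hamilton--Jacobi--Bellman equation in the one-stock Black--Scholes market and proved that there are three ordered trading regions. In their work the frontier is expressed through the solution of this equation and has to be computed numerically. They name jumps and non-Markovian coefficients as directions for further study. To our knowledge, it was not known how the gap changes the growth of the slope, even in their market.

A separate literature deals with long horizons. Bielecki and Pliska \cite{BP99} studied risk-sensitive growth rates, and Pham \cite{Ph03} linked them to outperformance probabilities. Hata, Nagai and Sheu \cite{HNS10}, Nagai \cite{Na12} and Puhalskii \cite{Pu16} proved a duality between these rates and shortfall probabilities in diffusion factor models. F\"ollmer and Schachermayer \cite{FS07} related large deviations to asymptotic arbitrage. These papers have a single interest rate, and wealth is bounded below. Markowitz's investor may run an unbounded debt, and the cost of that debt is central to our results.

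This paper finds the long-horizon frontier with a gap. The outcome is decided by two numbers: the Kelly growth rate $g(0)$ of positive wealth, and the least rate $\ell$ at which a debt grows in $L^2$. Under Assumption \ref{ass}, which allows either jumps or non-Markovian coefficients, the slope grows exponentially if $g(0)>\ell$ and is bounded over all horizons if $g(0)<\ell$. We give a formula for the exponent. For the market of \cite{GSX} we also find the polynomial factor in front of the exponential, apart from two borderline cases, and a $T^{1/4}$ law at the threshold.

The one-period intuition is to replace $\theta$ by its value at the borrowing rate. This is wrong even qualitatively. Suppose the stock has expected return $8\%$ and volatility $20\%$, and savings earn $2\%$. Then every borrowing rate between $6.35\%$ and $8\%$ makes the slope bounded, although a leveraged position still earns a positive premium.

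Our proofs are probabilistic. A nearly optimal exponent is reached by a simple strategy: take one loan, invest the proceeds with constant relative risk aversion, and manage the debt separately. The difficult part is to show that netting the two accounts and borrowing again cannot improve the exponent. We dominate an arbitrary strategy by a solvent one that receives small deterministic credits, and then apply a Cram\'er tilt adapted to that strategy. No Markov property and no differentiability of $g$ are needed. The polynomial factors resemble Bramson's correction for branching Brownian motion \cite{Bra78}. From that subject we borrow logarithmic barriers and the Bessel change of measure (see Roberts \cite{Ro13}).

Section \ref{sec:model} sets up the model and Section \ref{sec:main} states the results. Section \ref{sec:est} collects estimates for wealth processes. Sections \ref{sec:gen} and \ref{sec:bs} prove the two main theorems, and Section \ref{sec:end} concludes. The computations for jumps are in the Appendix.

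\section{Model Formulation}\label{sec:model}

Let $(\Omega,\mathcal F,\P,\{\mathcal F_t\}_{t\ge0})$ satisfy the usual conditions, with $\mathcal F_0$ trivial. It carries a multidimensional Brownian motion $W$ and a compensated Poisson random measure $\widetilde N$, whose L\'evy measure $\nu$ on $\R^n$ satisfies $\int|y|^2\nu(\d y)<\infty$. The filtration may be larger than the one they generate. We write $\E_t=\E[\,\cdot\mid\mathcal F_t]$ and $\|\xi\|_t=(\E_t\xi^2)^{1/2}$.

The cumulative returns of $n$ stocks follow
\[
\d R_t=\mu_t\d t+\sigma_t\d W_t+\int y\,\widetilde N(\d t,\d y).
\]
The saving rate $r_1$, the borrowing rate $r_2\ge r_1$, and $\mu,\sigma$ are predictable and bounded on $[0,\infty)\times\Omega$. The matrix $\sigma\sigma^\top$ is uniformly positive definite. Fix $\bar r>0$ with $|r_1|,|r_2|\le\bar r$.

A portfolio is a predictable process $\pi$ of amounts held in the stocks, with $\E\int_t^T|\pi_u|^2\d u<\infty$. A \emph{wealth process} on $[t,T]$ solves
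\begin{equation}\label{X}
\d X_u=f_u(X_u-\one^\top\pi_u)\d u+\pi_u^\top\d R_u,\qquad f(c)=\min\{r_1c,r_2c\},
\end{equation}
with $X_t\in L^2(\mathcal F_t)$. Then $\sup_u|X_u|\in L^2$.

Wealth processes on $[t,T]$ can be multiplied by bounded nonnegative $\mathcal F_t$-measurable variables, and pasted along events in $\mathcal F_t$. They can also be netted. If $X$ uses the sum of the portfolios of $X^1,\dots,X^k$ and $X_t\geq\sum_iX^i_t$, then
\begin{equation}\label{net}
X_u\ge\sum_iX^i_u+\Big(X_t-\sum_iX^i_t\Big)e^{-\bar r(u-t)},\qquad t\le u\le T.
\end{equation}
Indeed, $f$ is superadditive, so $Y=X-\sum_iX^i$ satisfies $Y'\ge f(Y)\ge-\bar r|Y|$.

As in \cite{Ce20}, the agent may discard surplus at time $T$. A \emph{payoff from $x$} is any $\xi\in L^2(\mathcal F_T)$ with $\xi\le X_T$ for some wealth process with $X_0=x$. Define
\begin{align*}
\Sigma_T(z)&=\inf\big\{\sqrt{\operatorname{Var}\xi}:\ \xi\text{ is a payoff from }1,\ \E\xi=z\big\},\\
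S_T&=\sup\big\{\E\xi/\sqrt{\operatorname{Var}\xi}:\ \xi\text{ is a payoff from }0\big\}\qquad(0/0:=0),\\
V_T(x)&=\inf\big\{\E\big[((1-X_T)^+)^2\big]:\ X_0=x\big\}.
\end{align*}
Thus $\Sigma_T$ is the efficient frontier and $S_T$ is the best Sharpe ratio of a zero-cost payoff.

\begin{remark}
These quantities are related by
\begin{equation}\label{SV}
V_T(0)=\frac1{1+S_T^2},\qquad S_T=\lim_{z\to\infty}\frac z{\Sigma_T(z)},
\end{equation}
and, for $z>0$,
\begin{equation}\label{sand}
V_T(1/z)\le\Sigma_T(z)^2/z^2\le4V_T(1/(2z)),
\end{equation}
where the second inequality holds whenever its right side is less than $1$.

To see this, note that $V_T(x)$ is the infimum of $\E(1-\xi)^2$ over payoffs from $x$. Payoffs from $0$ form a cone, and minimizing along each ray gives the first identity. Scaling such payoffs gives $\Sigma_T(z)\le z/S_T$. For $\lambda>0$, the formula $\operatorname{Var}\xi=\E(\lambda z-\xi)^2-(\lambda-1)^2z^2$ gives
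\[
\Sigma_T(z)^2/z^2\ge\lambda^2V_T(1/(\lambda z))-(\lambda-1)^2 .
\]
The function $V_T$ is finite and convex by \eqref{net}, hence continuous. Letting $z\to\infty$ and optimizing over $\lambda$ proves the second identity. The choice $\lambda=1$ gives the left half of \eqref{sand}. For the right half, a payoff with $\E(2z-\xi)^2<z^2$ has mean above $z$ and can be shifted down.
\end{remark}

\begin{remark}
Suppose $\nu=0$, $r_1$ is deterministic and $x\le e^{-\int_0^Tr_1}$. The agent can move to the money account when $X_t$ first reaches $e^{-\int_t^Tr_1}$. Hence $V_T(x)=\inf\E(1-X_T)^2$, and $S_T$ is the best ordinary Sharpe ratio, with nothing discarded. In the market of \cite{GSX}, their value function at time $0$ with target $d$ is $d^2V_T(x/d)$.
\end{remark}

We next introduce two homogeneous problems. Put $U_0=\log$ and $U_q(a)=(1-a^{-q})/q$ for $q>0$. The logarithmic certainty equivalent of $A>0$ is $\ce_{q,t}(A)=\log U_q^{-1}(\E_tU_q(A))$, that is,
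\[
\ce_{0,t}(A)=\E_t\log A,\qquad\ce_{q,t}(A)=-\tfrac1q\log\E_tA^{-q}.
\]
It is nonincreasing in $q$. Let
\begin{align*}
G_q(t,T)&=\operatorname{ess\,sup}\{\ce_{q,t}(X_T):X_t=1,\ X_T>0\},\\
\Lambda(t,T)&=\operatorname{ess\,inf}\{\log\|X_T^-\|_t:X_t=-1\}.
\end{align*}
The first is Merton's problem. The second asks how slowly a unit debt can be made to grow.

\begin{assumption}\label{ass}
One of the following holds.
\begin{enumerate}
\item[\rm(A)] $\nu=0$, and there are numbers $g(q)$ and $\ell$ such that, for each $q\ge0$, as $s\to\infty$,
\begin{equation}\label{rates}
\sup_{t\ge0}\Big\|\frac{G_q(t,t+s)}s-g(q)\Big\|_{L^\infty}\to0,\qquad
\sup_{t\ge0}\Big\|\frac{\Lambda(t,t+s)}s-\ell\Big\|_{L^\infty}\to0 .
\end{equation}
\item[\rm(B)] The coefficients $r_1,r_2,\mu,\sigma$ are constant.
\end{enumerate}
\end{assumption}

Under (B), the Appendix proves \eqref{rates} and computes $g$ and $\ell$. If also $\nu=0$, the minimax theorem reduces those formulas to
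\begin{equation}\label{const}
g(q)=\min_{r_1\le r\le r_2}\Big(r+\frac{|\theta(r)|^2}{2(1+q)}\Big),\qquad
\ell=\max_{r_1\le r\le r_2}\Big(r-\frac{|\theta(r)|^2}2\Big),
\end{equation}
where $\theta(r)=\sigma^\top(\sigma\sigma^\top)^{-1}(\mu-r\one)$. The first formula is the familiar shadow-rate description from \cite{CK92}.

For an example of (A), let the coefficients be functions of a finite irreducible Markov chain $Y$ independent of $W$, in the filtration of $(W,Y)$. Let $g_i(q)$ and $\ell_i$ be given by \eqref{const} in state $i$. Myopic portfolios are optimal even given the path of $Y$, so
\[
e^{-qG_q(t,T)}=\E_te^{-q\int_t^Tg_{Y_u}(q)\d u},\quad G_0(t,T)=\E_t\int_t^Tg_{Y_u}(0)\d u,\quad e^{2\Lambda(t,T)}=\E_te^{2\int_t^T\ell_{Y_u}\d u}.
\]
The Perron--Frobenius theorem then gives \eqref{rates}.

\section{Main Results}\label{sec:main}

The function $g$ is nonincreasing and at least $-\bar r$. Write $g(\infty)$ for its limit, and set
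\[
\Gamma=\sup_{q\ge0}\frac{2q}{2+q}\big(g(q)-\ell\big),\qquad I(v)=\sup_{q\ge0}q\big(g(q)-v\big).
\]
The function $I$ has the form of the shortfall exponent in \cite{HNS10,Na12}.

\begin{theorem}[Long-Horizon Efficient Frontier]\label{thm:gen}
Let Assumption \ref{ass} hold.
\begin{enumerate}
\item[\rm(i)] $\lim_{T\to\infty}\frac1T\log(1+S_T^2)=\Gamma$. If $g(0)>\ell$, then $\Gamma>0$.
\item[\rm(ii)] If $g(0)<\ell$, then $\sup_{T>0}S_T<\infty$, and $\liminf_{T\to\infty}e^{-vT}\Sigma_T(e^{vT})>0$ for every $v>g(0)$.
\item[\rm(iii)] For every $v>g(\infty)$,
\begin{equation}\label{LD}
\lim_{T\to\infty}\frac1T\log V_T(e^{-vT})=-\max\{\Gamma,I(v)\}.
\end{equation}
If this maximum is positive, then $\frac1T\log\Sigma_T(e^{vT})\to v-\frac12\max\{\Gamma,I(v)\}$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Section \ref{sec:gen}.
\end{proof}

The financial meaning is as follows. When $g(0)>\ell$, the agent can aim at any growth rate of expected wealth while her standard deviation is a vanishing fraction of her mean. When $g(0)<\ell$, she can do so for rates below the Kelly rate and for none above it. For targets with $I(v)\le\Gamma$, her initial capital does not affect the exponent.

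\begin{remark}
The proof of (ii) uses only the upper bound on $G_0$ and the lower bound on $\Lambda$ in \eqref{rates}. If $\nu=0$, these bounds hold with $g(0)$ replaced by the supremum of $r_1+\frac12|\theta(r_1)|^2$ over $[0,\infty)\times\Omega$, and $\ell$ by the infimum of $r_2-\frac12|\theta(r_2)|^2$. The first follows from Jensen's inequality with the deflator in Lemma \ref{lem:short}, and the second from It\^o's formula for $(X^-)^2$. So $S_T$ is bounded whenever this supremum is below this infimum, even if the limits \eqref{rates} do not exist.
\end{remark}

\subsection{The Black--Scholes Market}

Consider now the market of \cite{GSX}. There is one stock, $\nu=0$, the filtration is generated by a scalar $W$, and the constants satisfy $\sigma>0$ and $\mu>r_2>r_1$. Put
\[
\theta_i=\frac{\mu-r_i}\sigma,\qquad a_i=\frac{\mu-r_i}{\sigma^2},\qquad
\Delta=\sqrt{2(\sigma+\theta_1)^2-2(\sigma+\theta_2)^2},
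\]
and define the critical borrowing rate
\[
r_c=\mu-\sigma^2\Big(\sqrt{2-((1-a_1)^+)^2}-1\Big)\in(r_1,\mu).
\]
For $a_1\ge1$ this is $\mu-(\sqrt2-1)\sigma^2$. We write $x_T\asymp y_T$ if $x_T/y_T$ stays between two positive constants for large $T$.

\begin{theorem}[Critical Borrowing Rate]\label{thm:bs}
In this market the following hold.
\begin{enumerate}
\item[\rm(i)] If $r_2>r_c$, then $\sup_{T>0}S_T<\infty$.
\item[\rm(ii)] If $r_2=r_c$, then $S_T\asymp T^{1/4}$.
\item[\rm(iii)] If $r_2<r_c$ and $\Delta\notin\{\theta_1,\theta_1+\sigma\}$, then $S_T^2\asymp T^\gamma e^{\Gamma T}$, where $\Gamma>0$ and $\gamma$ are given by
\[
\begin{array}{llll}
{\rm(a)}&\Delta<\theta_1:&\Gamma=\theta_2^2-2(r_2-r_1),&\gamma=0;\\[2mm]
{\rm(b)}&\theta_1<\Delta<\theta_1+\sigma:&\Gamma=\frac12(2\theta_1-\Delta)^2,&\gamma=3\theta_1/\Delta;\\[2mm]
{\rm(c)}&\Delta>\theta_1+\sigma:&\Gamma=\big(\theta_2-(\sqrt2-1)\sigma\big)^2,&\gamma=3/\big(\sqrt2(1+a_2)\big).
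\end{array}
\]
If $r_2<r_c$ and $\Delta\in\{\theta_1,\theta_1+\sigma\}$, the two adjacent formulas for $\Gamma$ agree and give the limit in Theorem \ref{thm:gen}(i).
\end{enumerate}
\end{theorem}
\begin{proof}
See Section \ref{sec:bs}.
\end{proof}

The three cases differ in how our strategies use the proceeds of the loan before the accounts are netted. The proceeds are saved in (a), split between savings and stock in (b), and held entirely in stock in (c). Case (c) is the long-horizon counterpart of the all-in-stock region of \cite{GSX}.

\subsection{Numerical Study}

Take $\mu=0.08$, $\sigma=0.2$ and $r_1=0.02$, so that $r_c\approx0.0634$. The table compares $\Gamma$ with $\theta_2^2$, the exponent obtained by using the borrowing rate in the classical formula.
\begin{center}
\begin{tabular}{c|cccc}
$r_2$&$0.025$&$0.040$&$0.055$&$0.070$\\\hline
case&(a)&(b)&(c)&bounded\\
$\theta_2^2$&$0.0756$&$0.0400$&$0.0156$&$0.0025$\\
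$\Gamma$&$0.0656$&$0.0154$&$0.0018$&$0$\\
$\gamma$&$0$&$2.12$&$1.31$&--
\end{tabular}
\end{center}
The bounded regime also occurs among the examples of \cite{GSX}. With their values $\mu=0.15$, $r_1=0.02$ and $r_2=0.08$, the ratio $S_T$ is bounded for $\sigma^2=0.20,\,0.25,\,0.30$, and grows exponentially for $\sigma^2=0.10,\,0.15$.

\section{Estimates for Wealth Processes}\label{sec:est}

Constants $C,c>0$ may change from line to line. They may depend on the market and on parameters already fixed, but never on the starting time, the horizon or the portfolio.

\begin{lemma}\label{lem:short}
Fix $b>0$. For every wealth process on $[t,u]$ with $u-t\le2b$, and every stopping time $\tau$ in $[t,u]$,
\[
X_\tau^-\le C\|X_u^-\|_\tau,\qquad\E_t(X_u^+)^{1/2}\le C\big(X_t^++\|X_u^-\|_t\big)^{1/2}.
\]
\end{lemma}
\begin{proof}
Let $\d H=-H(r_1\d t+\theta(r_1)^\top\d W)$ with $H_t=1$. Since $f(c)\le r_1c$, the product $HX$ is a local supermartingale. Its supremum is integrable, so it is a supermartingale. Hence $X_\tau^-\le\E_\tau[X_u^-H_u/H_\tau]$ and $\E_t[H_uX_u^+]\le X_t^++\E_t[H_uX_u^-]$. Each conditional moment of $H_u/H_\tau$, of positive or negative order, is bounded. Both claims follow from the Cauchy--Schwarz inequality.
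\end{proof}

\begin{lemma}\label{lem:debt}
For each $\eta>0$, every wealth process on $[t,T]$ satisfies
\[
\E(X_t^-)^2\le Ce^{-2(\ell-\eta)(T-t)}\E(X_T^-)^2 .
\]
\end{lemma}
\begin{proof}
Divide by $|X_t|$ on $\{X_t<-1/k\}$ and let $k\to\infty$. This gives $\|X_T^-\|_t\ge e^{\Lambda(t,T)}X_t^-$. Use \eqref{rates} when $T-t$ is large and Lemma \ref{lem:short} otherwise.
\end{proof}

The next lemma says that a nearly solvent strategy cannot grow much faster than a solvent one.

\begin{lemma}\label{lem:solv}
Let $\eta>0$ and let $\mathcal Q\subset[0,\infty)$ be finite. There are $b\ge1$ and $\kappa,\ep_0\in(0,1)$ with the following property. If $s\in[b,2b]$ and $X$ is a wealth process on $[t,t+s]$ with $X_t\le1$ and $\|X_{t+s}^-\|_t\le\ep_0$, then $A=X_{t+s}^++\kappa$ satisfies
\[
\ce_{q,t}(A)\le(g(q)+\eta)s,\qquad q\in\mathcal Q.
\]
\end{lemma}
\begin{proof}
We treat (A) here and (B) in the Appendix. Choose $b\geq1$ so that $G_q(t,t+s)+\log3\le(g(q)+\eta/2)s$ for all $t\geq0$, $s\ge b$ and $q\in\mathcal Q$. Put
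\[
\kappa=e^{-2\bar rb},\qquad\tau=\inf\{u\ge t:X_u\le-\kappa\},\qquad O=\{\tau\le t+s\}.
\]
By Lemma \ref{lem:short}, $X_t>-\kappa$ if $\ep_0$ is small, and
\begin{equation}\label{hit}
\kappa^2\P(O\mid\mathcal F_t)\le\E_t[(X_\tau^-)^2;O]\le C\ep_0^2,\qquad\E_tU_q(A)^2\le C,
\end{equation}
with $C$ independent of $\ep_0$.

Let $Y$ start from $3$, use the portfolio of $X$ until $\tau$, and hold no stock afterwards. By \eqref{net}, $Y\ge X+2\kappa$ up to $\tau$. Since $X$ is continuous, $Y_{t+s}\ge\kappa^2$ everywhere, and $Y_{t+s}\ge A$ outside $O$. By \eqref{hit} and the Cauchy--Schwarz inequality,
\[
\E_tU_q(A)\le\E_tU_q(Y_{t+s})+\E_t[U_q(A)-U_q(\kappa^2);O]\le U_q\big(e^{(g(q)+\eta/2)s}\big)+C\ep_0 .
\]
For small $\ep_0$, this is at most $U_q(e^{(g(q)+\eta)s})$ for all $s\in[b,2b]$ and $q\in\mathcal Q$.
\end{proof}

\begin{lemma}\label{lem:cont}
We have $g(q)\to g(0)$ as $q\downarrow0$.
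\end{lemma}
\begin{proof}
Fix $b>0$ and let $0<q\le1$. If $X_t=1$ and $X_{t+b}>0$, then $A=(X_{t+b}+e^{-\bar rb})/2$ is dominated by a terminal wealth from $1$. Also $\log A\ge-C$, and $\E_t(\log A)^2\le C$ by Lemma \ref{lem:short}. Taylor's formula gives $\E_tA^{-q}\le1-q\E_t\log A+Cq^2$, with $C$ independent of $q$. Thus
\[
G_q(t,t+b)\ge G_0(t,t+b)-\log2-Cq .
\]
By pasting, there are terminal wealths $A^k$ on $[t,t+b]$, starting with the money account, such that $\E_t(A^k)^{-q}$ decreases to $e^{-qG_q(t,t+b)}$. An agent with wealth $X_t>0$ can obtain at least $(X_t\wedge M)A^k$. Letting $k\to\infty$ and then $M\to\infty$ shows that
\[
G_q(0,t+b)\ge G_q(0,t)+\operatorname{ess\,inf}_\Omega G_q(t,t+b).
\]
Hence $bg(q)\ge\inf_t\operatorname{ess\,inf}_\Omega G_0(t,t+b)-\log2-Cq$. Let $q\downarrow0$ and then $b\to\infty$, and recall that $g(q)\le g(0)$.
\end{proof}

\section{Proof of Theorem \ref{thm:gen}}\label{sec:gen}

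We allow $v=\infty$, with $e^{-vT}=0$ and $I(\infty)=0$. By \eqref{SV}, the limit in (i) is then a case of \eqref{LD}. The positivity claim in (i) follows from Lemma \ref{lem:cont}.

The function $I$ is nonincreasing and convex. It is finite, hence continuous, on $(g(\infty),\infty)$. So the last claim of (iii) follows from \eqref{LD}, \eqref{sand} and the monotonicity of $V_T$. It remains to prove \eqref{LD} and (ii).

\subsection{The Upper Bound}

Let $q>0$. Since $((1-a)^+)^2\le a^{-q}$ for $a>0$, we have $V_T(x)\le x^{-q}e^{-qG_q(0,T)}$ for $x>0$. This gives the exponent $I(v)$.

Next, net an account that starts from $h>0$ with one that starts from $-h$. By \eqref{net} and $(1-a-a')^+\le(1-a)^++(a')^-$, for $x\ge0$,
\[
V_T(x)\le V_T(0)\le2h^{-q}e^{-qG_q(0,T)}+2h^2e^{2\Lambda(0,T)}.
\]
Take $\log h=-\frac{qg(q)+2\ell}{2+q}T$. Both terms then decay at the rate $\frac{2q}{2+q}(g(q)-\ell)$. This proves the upper bound in \eqref{LD}.

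\subsection{Domination by a Solvent Strategy}

Fix $\eta'>0$, a finite set $\mathcal Q$ and $w\in\R$. Take $b,\kappa,\ep_0$ from Lemma \ref{lem:solv} for $\eta'$ and $\mathcal Q$. For $T\ge b$, put $N=\lfloor T/b\rfloor$, $s=T/N\in[b,2b]$ and $t_j=js$. Given numbers $k_j>0$, define the credits $h_j=k_je^{-w(T-t_j)}$ for $0\le j<N$.

Let $X$ be any wealth process with $X_0\le h_0$, and let $\ep^2=\E[((1-X_T)^+)^2]$. Then
\begin{equation}\label{eps}
\E(X_T^-)^2\le\ep^2,\qquad\P(X_T\le\tfrac12)\le4\ep^2 .
\end{equation}
Define
\[
B_j=\{\|X^-_{t_{j+1}}\|_{t_j}>\ep_0h_j\}\in\mathcal F_{t_j},\qquad
A_j=\kappa+\frac{1_{B_j^c}X^+_{t_{j+1}}}{X^+_{t_j}+h_j},\qquad\xi_j=\log A_j-ws .
\]
Apply Lemmas \ref{lem:short} and \ref{lem:solv} to the wealth process $1_{B_j^c}X/(X^+_{t_j}+h_j)$ on $[t_j,t_{j+1}]$. They give
\begin{equation}\label{xi}
\xi_j\ge-C,\qquad\E_{t_j}e^{\xi_j/2}\le C,\qquad\ce_{q,t_j}(e^{\xi_j})\le(g(q)+\eta'-w)s\quad(q\in\mathcal Q).
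\end{equation}
Markov's inequality and Lemma \ref{lem:debt} give
\begin{equation}\label{Bj}
\P(B_j)\le Ck_j^{-2}e^{2(w-\ell+\eta')(T-t_j)}\ep^2 .
\end{equation}
These constants do not depend on the $k_j$. Outside $B_j$ we have $X^+_{t_{j+1}}\le(X^+_{t_j}+h_j)A_j$. Iterating,
\begin{equation}\label{dom}
X_T\le\Theta:=2\sum_{j<N}k_j\exp\Big(\sum_{j\le i<N}\xi_i\Big)\qquad\text{outside }\bigcup_jB_j .
\end{equation}

\subsection{The Bounded Case}

Let $g(0)<\ell$ and $v\in(g(0),\infty]$. Choose $\eta'$ with $0<5\eta'\le\min\{\ell,v\}-g(0)$. Take $\mathcal Q=\{0\}$, $w=g(0)+2\eta'$ and $k_j=\lambda e^{-\eta'(T-t_j)}$, where $\lambda>0$.

By \eqref{xi}, $\E_{t_j}\xi_j\le-\eta'b$. Taylor's formula and the first two bounds in \eqref{xi} yield a constant $\alpha\in(0,\frac14]$ with $\E_{t_j}e^{\alpha\xi_j}\le1$. Therefore $\E\Theta^\alpha\le\sum_j(2k_j)^\alpha\le C\lambda^\alpha$. By \eqref{Bj}, $\P(B_j)\le C\lambda^{-2}e^{-2\eta'(T-t_j)}\ep^2$. Now \eqref{eps} and \eqref{dom} give
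\[
1\le\P(X_T\le\tfrac12)+\P(\Theta>\tfrac12)+\sum_j\P(B_j)\le4\ep^2+C\lambda^\alpha+C\lambda^{-2}\ep^2 .
\]
Fix $\lambda$ with $C\lambda^\alpha\le\frac12$. Then $\ep^2\ge c$.

This applies to $X_0=0$ for all $T\ge b$, and to $X_0=e^{-vT}$ for large $T$. For $T<b$ and $X_0=0$, Lemma \ref{lem:short} gives $1\le4\ep^2+C\ep^{1/2}$. Part (ii) follows from \eqref{SV} and \eqref{sand}.

\subsection{The Lower Bound}

Let $J=\max\{\Gamma,I(v)\}$ and $v_*=\ell+\Gamma/2$. The definition of $\Gamma$ gives $q(g(q)-v_*)\le\Gamma$ for all $q$. So $I(v_*)\le\Gamma$, and in particular $v_*\ge g(\infty)$. Given $\eta>0$, we can therefore choose
\begin{equation}\label{w}
w\in(g(\infty),v)\quad\text{with}\quad I(w)\le J+\eta,\qquad2(w-\ell)\le J+\eta .
\end{equation}
Take $w$ just below $v$ if $v\le v_*$, and just above $v_*$ otherwise.

Choose $\bar q>0$ with $g(\bar q)<w$. Then choose $\eta'\in(0,\eta]$ with $g(\bar q)+\eta'<w$ and $\eta'(|g(0)-w|+\bar q)\le\eta$. Let $\mathcal Q$ be a grid in $[0,\bar q]$ of mesh at most $\eta'$, containing both endpoints. Put $\zeta=\min\{\eta,v-w\}$ and $k_j=e^{-\zeta T}$, so that $X_0=e^{-vT}\le h_0$.

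Using regular conditional distributions, let $m_j(q)=\E_{t_j}e^{-q\xi_j}$. This function is convex and $C^1$ on $[0,\bar q]$. If $q'$ is the largest grid point not exceeding $q$, then \eqref{xi} and the monotonicity of $\ce$ give
\begin{equation}\label{m}
\log m_j(q)\ge-q(g(q')+\eta'-w)s\ge-(I(w)+\eta)s\ge-(J+2\eta)s .
\end{equation}
Moreover $m_j(\bar q)>1=m_j(0)$. So the smallest minimizer $q_j$ of $m_j$, which is $\mathcal F_{t_j}$-measurable, is less than $\bar q$. Hence $m_j'(q_j)\ge0$ and $q_jm_j'(q_j)=0$.

Define $L_j=\prod_{i<j}e^{-q_i\xi_i}/m_i(q_i)$ and $\d\tP=L_N\d\P$. The preceding relations and \eqref{xi} yield
\[
\tE_{t_j}\xi_j\le0,\qquad\tE_{t_j}[q_j\xi_j]=0,\qquad\tE_{t_j}\xi_j^2\le C .
\]
Apply Doob's inequality to the martingales with increments $\xi_j-\tE_{t_j}\xi_j$ and $q_j\xi_j$. It shows that the event
\[
\mathcal G=\Big\{\sum_{j\le i<N}\xi_i\le\frac{\zeta T}2\ \text{ and }\ \sum_{i<j}q_i\xi_i\ge-\eta T\ \text{ for all }j\le N\Big\}
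\]
has $\tP(\mathcal G)\ge1-C/T$. On $\mathcal G$ we have $L_j\le e^{(J+2\eta)t_j+\eta T}$ by \eqref{m}. Since $B_j\in\mathcal F_{t_j}$, \eqref{Bj} and \eqref{w} give
\[
\tP(\mathcal G\cap B_j)\le e^{(J+2\eta)t_j+\eta T}\P(B_j)\le Ce^{(J+6\eta)T}\ep^2 .
\]
On $\mathcal G\setminus\bigcup_jB_j$, \eqref{dom} gives $X_T\le2Ne^{-\zeta T/2}\le\frac12$ for large $T$. By \eqref{eps}, this event has $\tP$-probability at most $4e^{(J+3\eta)T}\ep^2$.

Summing, we get $\frac12\le CTe^{(J+6\eta)T}\ep^2$ for large $T$. As the portfolio and $\eta$ were arbitrary, \eqref{LD} follows. This proves Theorem \ref{thm:gen}.

\section{Proof of Theorem \ref{thm:bs}}\label{sec:bs}

Write $u_T=V_T(0)=1/(1+S_T^2)$. By the Appendix,
\begin{equation}\label{sub}
e^{-2\ell t}(X_t^-)^2\ \text{ is a submartingale,}
\end{equation}
and it is a martingale for the \emph{debt portfolio} $\pi=a_2X^-$.

We also use the num\'eraire property of the Kelly portfolio. Suppose the stock has drift $\hat\mu_t$ under some measure. Let $K$ be the wealth from $1$ whose stock proportion $\varpi_t$ maximizes $f(1-\varpi)+\hat\mu_t\varpi-\frac12\sigma^2\varpi^2$. The first-order condition gives $\hat r_t\in[r_1,r_2]$ with $f(1-\varpi_t)=\hat r_t(1-\varpi_t)$ and $\hat\mu_t-\hat r_t=\sigma^2\varpi_t$. Since $f(c)\le\hat r_tc$, It\^o's formula shows that $X/K$ is a local supermartingale under that measure, for every wealth process $X$.

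\subsection{The Exponent}

By \eqref{const}, $\ell=r_2-\theta_2^2/2$. With $y=1+q$, the rate $g$ equals
\[
r_2+\frac{\theta_2^2}{2y}\quad(y\le a_2),\qquad\mu-\frac{\sigma^2y}2\quad(a_2\le y\le a_1),\qquad r_1+\frac{\theta_1^2}{2y}\quad(y\ge a_1).
\]
If $a_2\ge1$, then $g(0)-\ell=\theta_2^2>0$. Otherwise
\[
g(0)-\ell=\tfrac12\sigma^2\big[((1-a_1)^+)^2+(1+a_2)^2-2\big].
\]
So $g(0)-\ell$ has the sign of $r_c-r_2$, and (i) follows from Theorem \ref{thm:gen}.

The function $F(y)=\frac{2(y-1)}{y+1}(g-\ell)$, extended to $y>0$ by the same formulas, is
\[
F(y)=\begin{cases}
\theta_2^2(1-1/y),&y\le a_2,\\
(\sigma+\theta_2)^2+2\sigma^2-\sigma^2(y+1)-2(\sigma+\theta_2)^2/(y+1),&a_2\le y\le a_1,\\
\theta_1^2-\Delta^2/2+\Delta^2/(y+1)-\theta_1^2/y,&y\ge a_1.
\end{cases}
\]
The first piece increases. The second increases exactly when $y+1<\sqrt2(1+a_2)$, and the third exactly when $y(\Delta-\theta_1)<\theta_1$. Also $\Delta>\theta_1+\sigma$ is equivalent to $\sqrt2(1+a_2)<1+a_1$. Hence $F$ increases up to a point $y_*$ and decreases afterwards, where
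\[
y_*=\infty\ \text{ in (a)},\qquad y_*=\frac{\theta_1}{\Delta-\theta_1}>a_1\ \text{ in (b)},\qquad y_*=\sqrt2(1+a_2)-1\in(a_2,a_1)\ \text{ in (c)}.
\]
In the two borderline cases, $y_*=\infty$ and $y_*=a_1$. If $r_2<r_c$, then $\Gamma>0=F(1)$. So $y_*>1$ and $\Gamma=F(y_*)$, which gives the stated formulas.

\subsection{The Critical Case}

Let $r_2=r_c$. The Kelly wealth under $\P$ is $K_t=e^{\ell t+Z_t}$, where $Z=\vt W$ and $\vt=\sigma\min\{1,a_1\}$. We use the following case of Uchiyama's theorem \cite{Uc80}: for $c_1>0$ and $c_2\in\R$,
\begin{equation}\label{Uc}
\P\big(W_t\le c_1+c_2\log(1+t)\text{ for all }t\le T\big)\asymp T^{-1/2}.
\end{equation}

\emph{Upper bound on $u_T$.} For $T\geq1$, let $N=\lfloor T\rfloor$, $t_j=jT/N$ and $h_j=(1+T-t_j)^{-2}e^{-\ell(T-t_j)}$. Keep an account invested in $K$. At each $t_j$, $0\le j\le N$, top it up to $h_j$ if it is below $h_j$. Borrow the required amount $\iota_j\in[0,h_j]$ and run that debt with the debt portfolio. Since $h_N=1$, netting gives
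\[
\sqrt{u_T}\le\sum_{j=0}^Ne^{\ell(T-t_j)}\|\iota_j\|_0\le\sum_{j=0}^N(1+T-t_j)^{-2}\,\P(\iota_j>0)^{1/2}.
\]
If $\iota_j>0$, then $h_iK_{t_j}/K_{t_i}<h_j$ for all $i<j$. So the reversed motion $Z'_t=Z_{t_j}-Z_{t_j-t}$ lies below $2\log(1+t)$ at $t_1,\dots,t_j$.

Given these values, $Z'$ exceeds its chord on $[t_{i-1},t_i]$ by $1+\log i$ with probability at most $e^{-(1+\log i)^2/\vt^2}$, independently over $i$. With conditional probability at least $c$, none of these events occurs. In that case $Z'_t\le1+3\log(1+t)$ on $[0,t_j]$. By \eqref{Uc}, $\P(\iota_j>0)\le C(1+j)^{-1/2}$. Hence $\sqrt{u_T}\le CT^{-1/4}$.

\emph{Lower bound on $u_T$.} Let $X_0=0$, and let $\ep$ be as in \eqref{eps}. For $\lambda>0$, put $Y_t=e^{\ell(T-t)}X_t+\lambda$, and let $\tau$ be the first zero of $Y$. By \eqref{sub}, $\P(\tau\le T)\le\ep^2/\lambda^2$. Define the nonincreasing weight
\[
J_t=\min_{u\le t}\,(1+T-u)^{-2}e^{Z_u}.
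\]
The process $Ye^{-Z}=e^{\ell T}X/K+\lambda e^{-Z}$ has drift at most $\frac12\lambda\vt^2e^{-Z}$, and it is nonnegative up to $\tau$. Since $Z_t-\min_{u\le t}Z_u$ has the law of $|Z_t|$,
\[
\E[e^{-Z_t}J_t]\le(1+T-t)^{-2}\,\E e^{-|Z_t|}\le C(1+T-t)^{-2}(1+t)^{-1/2}.
\]
Integration by parts, localization and Fatou's lemma give
\[
\E[Y_Te^{-Z_T}J_T;\tau>T]\le\lambda J_0+\tfrac12\lambda\vt^2\int_0^T\E[e^{-Z_t}J_t]\d t\le C\lambda T^{-1/2}.
\]
By time reversal and \eqref{Uc}, the event $\{e^{-Z_T}J_T\ge e^{-1}\}$ has probability at least $cT^{-1/2}$. Split it according to whether $\tau\le T$, or $X_T\le\frac12$, or neither. This gives
\[
cT^{-1/2}\le\ep^2/\lambda^2+4\ep^2+C\lambda T^{-1/2}.
\]
A small fixed $\lambda$ yields $\ep^2\ge cT^{-1/2}$. Thus $u_T\asymp T^{-1/2}$, which proves (ii).

\subsection{A Test for Lower Bounds, and Case (a)}

\begin{lemma}\label{lem:test}
Let $\Q\ll\P$ on $\mathcal F_T$ have density process $1/L$, and let $K$ be the Kelly wealth under $\Q$. Suppose that, for numbers $k,c_0>0$, the event
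\[
\mathcal G=\{K_T\le k\ \text{ and }\ K_t^2L_te^{-2\ell t}\ge c_0\text{ for all }t\le T\}
\]
has $\Q(\mathcal G)\ge3/4$. Then $u_T\ge c_0e^{2\ell T}/(136k^2)$.
\end{lemma}
\begin{proof}
Let $X_0=0$, and let $\tau$ be the first zero of $1+8kX/K$. Stopped at $\tau$, this process is a nonnegative $\Q$-supermartingale. So it exceeds $4$ with probability at most $1/4$, and
\[
\Q(\mathcal G,\tau\le T)+\Q(\mathcal G,X_T\le\tfrac12)\ge\tfrac12 .
\]
Put $a=c_0e^{2\ell T}/k^2$. By \eqref{sub},
\[
\ep^2\ge\E^\Q[L_\tau e^{2\ell(T-\tau)}(X_\tau^-)^2;\tau\le T]\ge\tfrac a{64}\,\Q(\mathcal G,\tau\le T).
\]
On $\mathcal G$ we have $L_T\ge a$, so $4\ep^2\ge a\,\Q(\mathcal G,X_T\le\frac12)$. Hence $68\ep^2\ge a/2$.
\end{proof}

In case (a), $\Gamma=2(r_1-\ell)=\theta_1^2-\Delta^2/2>\theta_1^2/2$. Borrow $e^{-r_1T}$, save the proceeds, and run the debt with the debt portfolio. This gives $u_T\le e^{-\Gamma T}$.

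Conversely, let $\Q$ make $W^\Q_t=W_t+\theta_1t$ a Brownian motion. Then $K_t=e^{r_1t}$ and
\[
K_t^2L_te^{-2\ell t}=\exp\big((\Gamma-\theta_1^2/2)t+\theta_1W_t^\Q\big).
\]
The exponent has positive drift, so Lemma \ref{lem:test} applies with $k=e^{r_1T}$ and $c_0$ independent of $T$. Thus $u_T\asymp e^{-\Gamma T}$.

\subsection{Cases (b) and (c)}

Let $q=y_*-1>0$, $v=\ell+\Gamma/2$ and $\vt=\sigma\min\{1,a_1/y_*\}$. Then $\vt<\sigma$ in (b) and $\vt=\sigma$ in (c). The point $q$ maximizes $q'(g(q')-v)$, with value $\Gamma$, and $g'(q)=-\vt^2/2$. Hence $v=g(q)-q\vt^2/2$ and $\Gamma=q^2\vt^2/2$.

Let $X^*$ be the wealth from $1$ with stock proportion $\vt/\sigma$. Let $\tP$ make $\tW_t=W_t+q\vt t$ a Brownian motion. Then
\begin{equation}\label{tilt}
X_t^*=e^{vt+\vt\tW_t},\qquad\frac{\d\P}{\d\tP}\Big|_{\mathcal F_t}=e^{q\vt\tW_t-\Gamma t},\qquad\d R=r_*\d t+\sigma(\vt\,\d t+\d\tW).
\end{equation}
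Here $r_*=\mu-(1+q)\vt\sigma$ equals $r_1$ in (b) and lies in $(r_1,r_2)$ in (c). In case (b), if $D>0$ satisfies $\d D=\psi D\,\d\tW$, then
\begin{equation}\label{prod}
\d(X^*D)=X^*D\big[r_1\d t+(\vt+\psi)(\vt\,\d t+\d\tW)\big].
\end{equation}
So $X^*D$ solves \eqref{X} with stock proportion $(\vt+\psi)/\sigma$, as long as $\vt+\psi\le\sigma$.

Set $\chi=1$ in (b) and $\chi=0$ in (c), and put $c_*=\frac{3(1-2\chi)}{2(2+q)\vt}$. The exponent in the theorem is $\gamma=3(1+\chi q)/(2+q)$, and
\begin{equation}\label{ids}
q\vt c_*+\gamma=\tfrac32,\qquad2\vt c_*+3\chi=\gamma .
\end{equation}

Let $p(s,y)=y(2\pi s^3)^{-1/2}e^{-y^2/(2s)}$ be the density of the time at which Brownian motion from $y>0$ hits $0$. We recall two standard facts (see \cite{RY}). Given that this time is $s$, the path is the modulus of a three-dimensional Brownian bridge of length $s$, from a point of norm $y$ to the origin. Up to time $t<s$, the law of this Bessel bridge $\rho$ has density $p(s-t,\rho_t)/p(s,y)$ with respect to Brownian motion absorbed at $0$.

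The next two lemmas complete the proof of Theorem \ref{thm:bs}.

\begin{lemma}
In cases (b) and (c), $u_T\ge cT^{-\gamma}e^{-\Gamma T}$ for large $T$.
\end{lemma}
\begin{proof}
Let $\beta=c_*T^{-1}\log(1+T)$ and $\rho_t=1+\tW_t-\beta t$. Define
\[
D_t=e^{\beta\tW_t-\beta^2t/2}\,\frac{p(1+T-t,\rho_t)}{p(1+T,1)},
\]
absorbed when $\rho$ hits $0$, and let $\d\Q=D_T\d\tP$. Under $\Q$, $\rho$ is a Bessel bridge from $1$ to $0$ of length $1+T$, observed up to $T$. We have $\d D=\psi D\,\d\tW$, and $\tW$ has $\Q$-drift
\[
\psi_t=\beta+\frac1{\rho_t}-\frac{\rho_t}{1+T-t}.
\]

Put $m_t=1+\min\{t,T-t\}$. The Gaussian representation of the bridge gives $\E^\Q\rho_t^{-5/2}\le Cm_t^{-5/4}$ and $\E^\Q\rho_t^{5/2}\le Cm_t^{5/4}$. Hence
\begin{equation}\label{psi}
\E^\Q\int_0^T|\psi_t|^{5/2}\d t\le C .
\end{equation}
Also, with $\Q$-probability at least $7/8$,
\begin{equation}\label{env}
cm_t^{1/3}\le\rho_t\le Cm_t^{2/3},\qquad0\le t\le T .
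\end{equation}
Indeed, on $[0,T/2]$, and after time reversal on $[T/2,1+T]$, the three-dimensional bridge has bounded density with respect to Brownian motion. The latter avoids the origin at positive times. Its modulus eventually lies between $t^{1/3}$ and $t^{2/3}$, by the Dvoretzky--Erd\H{o}s test \cite{DE51} and the law of the iterated logarithm.

Let $K$ be the Kelly wealth under $\Q$, and let $\Xi=\log K-\log X^*-\chi\log D$. The inequalities defining (b) and (c) are strict. So there is $c_1>0$ such that the Kelly proportion is $(\vt+\chi\psi)/\sigma$ when $|\psi|\le c_1$, and it is below $1$ in (b). At such times $\d\Xi=0$, trivially in (c) and by \eqref{prod} in (b). At all other times, the $\Q$-drift and the squared volatility of $\Xi$ are bounded in absolute value by $C\psi^2\le C|\psi|^{5/2}$. By \eqref{psi} and Doob's inequality, $\sup_t|\Xi_t|\le C$ with $\Q$-probability at least $7/8$.

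We work on the intersection of these two events. Concavity of the logarithm gives
\[
0\le\frac tT\log(1+T)-\log\frac{1+T}{1+T-t}\le\log m_t .
\]
By \eqref{env}, each of $1$, $\log m_t$, $|\log\rho_t|$ and $\rho_t^2/(1+T-t)$ is at most $C\rho_t^{1/2}$. Since $\beta^2T\le C$, it follows that
\[
\Big|\log D_t-\frac{3t}{2T}\log(1+T)\Big|\le|\beta|\rho_t+C\rho_t^{1/2}.
\]
For large $T$ we have $|\beta|\le\vt$. By \eqref{tilt} and the choice of $c_*$,
\begin{align*}
\log\big(K_t^2L_te^{-2\ell t}\big)&=2\Xi_t+(2+q)\vt\tW_t+(2\chi-1)\log D_t\\
&\ge(1+q)\vt\rho_t-C\rho_t^{1/2}-C\ \ge\ -C .
\end{align*}
Finally $\rho_T\le C$, so $K_T\le Ce^{vT}T^{\vt c_*+3\chi/2}=Ce^{vT}T^{\gamma/2}$. Apply Lemma \ref{lem:test}.
\end{proof}

\begin{lemma}
In cases (b) and (c), $u_T\le CT^{-\gamma}e^{-\Gamma T}$.
\end{lemma}
\begin{proof}
For a large constant $M\geq1$, put $\bar u(t)=e^{-\Gamma t}(M+t)^{-\gamma}$ and
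\[
\varphi(t)=c_*\log\frac{M+T}{M+T-t}-M,\qquad\tau=\inf\{t\le T:\tW_t\le\varphi(t)\},
\]
with $\inf\emptyset=\infty$. In this proof, constants that depend on $M$ are written $C_M$.

\emph{Step 1.} We construct a nonnegative wealth process $A$ with
\begin{equation}\label{asset}
A_T\ge1\ \text{ on }\{\tau>T\},\qquad A_0^2e^{2\ell T}\le C_M\bar u(T).
\end{equation}
In (c), take $A=e^{-vT-\vt\varphi(T)}X^*$ and use \eqref{ids}.

In (b), $c_*<0$, so $\varphi$ is concave. It lies above its chord $-M+\beta t$, whose slope $\beta$ is in $[c_*/M,0]$. Hence $y_t=\tW_t-\beta t+2M\ge M$ up to $\tau$. Define
\[
h(s,y)=\int_0^\infty e^{-\vt^2u/8}p(s+u,y)\d u,\qquad D_t=e^{\beta y_t+\beta^2t/2}h(T-t,y_t).
\]
The function $h$ solves $h_s=\frac12h_{yy}$, its derivative $h_y$ is bounded on $\{y\ge M\}$, and
\[
h(0,y)=e^{-\vt y/2},\qquad h\le\min\{1,Cys^{-3/2}\},\qquad h_y/h\le1/y .
\]
So up to $\tau$ we have $\d D=\psi D\,\d\tW$ with $\psi=\beta+h_y/h\le1/M$. Take $M$ so large that $\vt+1/M\le\sigma$ and $|c_*|/M\le\vt/2$. By \eqref{prod},
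\[
A=e^{-vT-\vt\varphi(T)+\vt M}X^*D
\]
is a wealth process up to $\tau$. After $\tau$ we keep it in the money account. On $\{\tau>T\}$ we have $D_T\ge e^{-\vt y_T}$ and $y_T=\tW_T-\varphi(T)+M$, so $A_T\ge1$. Since $D_0\le C_M(M+T)^{-3/2}$, \eqref{ids} gives \eqref{asset}.

\emph{Step 2.} We claim that
\begin{equation}\label{contr}
\E[\bar u(T-\tau);\tau\le T]\le CMe^{-q\vt M}\bar u(T).
\end{equation}
Let $\rho=\tW-\varphi$, and let $\P^0$ make $\rho$ a Brownian motion from $M$. On $\{\tau\le T\}$, Girsanov's theorem and integration by parts bound $\d\tP/\d\P^0$ at time $\tau$ by
\[
\exp\Big(\varphi'(0)M+\int_0^\tau\varphi''(u)\rho_u\d u\Big),\qquad\varphi''(u)=\frac{c_*}{(M+T-u)^2}.
\]
Under $\P^0$ and given $\tau=t$, we may assume $\rho_u\le M+|\mathbf B_u|$, where $\mathbf B$ is a centered three-dimensional Brownian bridge of length $t$. The exponent is then at most
\[
2|c_*|+|c_*|\int_0^t(M+T-u)^{-3/2}\frac{|\mathbf B_u|}{\sqrt{M+T-u}}\,\d u .
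\]
The weight $(M+T-u)^{-3/2}$ has integral at most $2$, and the normalized bridge has coordinate variances at most $1$. By Jensen's inequality, the conditional expectation of the density is at most $C$. Hence $\tP(\tau\in\d t)\le Cp(t,M)\d t\le CMt^{-3/2}\d t$.

By \eqref{tilt} and \eqref{ids}, the left side of \eqref{contr} equals
\[
\bar u(T)e^{-q\vt M}\,\tE\Big[\Big(\frac{M+T}{M+T-\tau}\Big)^{3/2};\tau\le T\Big].
\]
The event $\tau\le(M+T)/2$ contributes at most $2^{3/2}$ to the last expectation. The rest contributes at most $CM\int_0^T(M+T-t)^{-3/2}\d t\le CM$. This proves \eqref{contr}.

\emph{Step 3.} Borrow $A_0$, invest it in $A$, and run the debt with the debt portfolio. If $\tau\le T$, start at time $T-\lfloor T-\tau\rfloor$ a nearly optimal zero-cost strategy for the horizon $\lfloor T-\tau\rfloor$. Only finitely many horizons occur, and the market is time-homogeneous. Netting gives, with $u_0=1$,
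\[
u_T\le2A_0^2e^{2\ell T}+2\,\E[u_{\lfloor T-\tau\rfloor};\tau\le T].
\]
Let $C^*_T=\sup_{t\le T}u_t/\bar u(t)$, which is finite. Note that $\bar u(\lfloor t\rfloor)\le C\bar u(t)$. Applying \eqref{asset} and \eqref{contr} to every horizon up to $T$, we obtain
\[
C_T^*\le C_M+CMe^{-q\vt M}C_T^* .
\]
Fix $M$ so that $CMe^{-q\vt M}\le\frac12$. Then $C_T^*\le2C_M$ for all $T$.
\end{proof}

\section{Concluding Remarks}\label{sec:end}

A gap between the two rates destroys the quadratic form of Markowitz's value function. Under Assumption \ref{ass}, the long-horizon exponents of the frontier are nevertheless determined by two homogeneous problems, Merton's problem and the management of a debt. In the Black--Scholes market, a gap smaller than the equity premium is enough to bound the Sharpe ratio over all horizons.

Several questions remain. Our assumptions exclude unbounded factors, and they do not allow jumps and random coefficients together. We have treated the case $g(0)=\ell$ beyond its exponential rate only in the Black--Scholes market. In that market we have not found the polynomial factor at $\Delta=\theta_1$ and $\Delta=\theta_1+\sigma$, nor the value of $\sup_TS_T$ when $r_2>r_c$.

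\section*{Appendix: Constant Coefficients with Jumps}

Assume (B). We prove \eqref{rates}, \eqref{sub} and Lemma \ref{lem:solv}. Among the earlier lemmas we use only Lemma \ref{lem:short}, which does not rely on \eqref{rates}.

\emph{The debt rate.} Let $\ell=\min_{\varpi\in\R^n}\Psi(\varpi)$, where
\[
\Psi(\varpi)=-f(-1-\one^\top\varpi)-\varpi^\top\mu+\tfrac12|\sigma^\top\varpi|^2+\tfrac12\int\big[((1-\varpi^\top y)^+)^2-1+2\varpi^\top y\big]\nu(\d y).
\]
The integrand lies between $0$ and $(\varpi^\top y)^2$, so $\Psi$ is continuous and coercive. By It\^o's formula, the drift of $(X^-)^2$ is $2X_{t-}^2\Psi(\pi_t/|X_{t-}|)$ when $X_{t-}<0$, and it is nonnegative otherwise. Since $\sup|X|\in L^2$, this proves \eqref{sub}. Equality holds for $\pi_t=\varpi^*X^-_{t-}$, where $\varpi^*$ minimizes $\Psi$. Hence $\Lambda(t,t+s)=\ell s$.

\emph{The growth rates.} For $\delta\in(0,1)$, let $U_q^\delta$ equal $U_q$ on $[\delta,\infty)$, and continue it by its tangent line below $\delta$. Let $U_q^0$ equal $U_q$ on $(0,\infty)$ and $-\infty$ elsewhere. Define
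\[
\Phi^\delta(\varpi)=f(1-\one^\top\varpi)+\varpi^\top\mu-\tfrac{1+q}2|\sigma^\top\varpi|^2+\int\big[U_q^\delta(1+\varpi^\top y)-\varpi^\top y\big]\nu(\d y).
\]
The integrand is nonpositive. For $\delta>0$, the functions $\Phi^\delta$ are continuous, tend to $-\infty$ at infinity uniformly in $\delta$, and decrease to $\Phi^0$ as $\delta\downarrow0$. By compactness,
\[
g^\delta(q):=\max\Phi^\delta\ \downarrow\ g(q):=\max\Phi^0 .
\]
A constant proportion $\varpi$ with $\Phi^0(\varpi)>-\infty$ produces positive wealth with $\ce_{q,t}(X_{t+s})=s\Phi^0(\varpi)$. So $G_q(t,t+s)\ge g(q)s$.

\emph{Proof of Lemma \ref{lem:solv} under (B).} Choose $\delta$ with $g^\delta(q)\le g(q)+\eta/4$ on $\mathcal Q$, and any $b\ge1$ with $\log3\le\eta b/4$. Define $\kappa,\tau,O$ as before, so that \eqref{hit} holds. Let $Y$ start from $3$ and use the portfolio of $X$. Then $Y\ge X+2\kappa$.

Fix $q\in\mathcal Q$, and put
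\[
\hat Y_u=Y_ue^{-g^\delta(q)(u-t)},\qquad\kappa'=\kappa e^{-2b|g^\delta(q)|},\qquad\hat U=U_q^{\delta\kappa'} .
\]
Before $\tau$ we have $\hat Y\ge\kappa'$. For $x\ge\kappa'$ and $a\in\R$, scaling gives $\hat U(xa)-\hat U(x)\le x^{-q}U_q^\delta(a)$. So, up to $\tau$, the drift of $\hat U(\hat Y)$ is at most
\[
\hat Y_{u-}^{-q}\big(\Phi^\delta(\pi_u/Y_{u-})-g^\delta(q)\big)\le0 .
\]
As $\hat U$ is Lipschitz, it follows that $\E_t\hat U(\hat Y_{\tau\wedge(t+s)})\le U_q(3)$.

On $O$ we have $X_\tau^-\ge\kappa$, so $\hat U(\hat Y_\tau)\ge-C(1+X_\tau^-)\ge-C(X_\tau^-)^2$. Outside $O$ we have $Y_{t+s}\ge A$. By \eqref{hit},
\[
\E_tU_q\big(Ae^{-g^\delta(q)s}\big)\le U_q(3)+C\ep_0 .
\]
For small $\ep_0$, this gives $\ce_{q,t}(A)\le g^\delta(q)s+\log3+\eta b/2\le(g(q)+\eta)s$, as required.

Finally, apply this bound to processes with $X_{t+s}>0$. Since $b$ can be any large number, $G_q(t,t+s)\le(g(q)+\eta)s$ for all large $s$. This completes the proof of \eqref{rates}.

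\end{document}
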